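# A Short Convergence Proof for Simulation-Based Optimization of Markov Chains with $i^*$-Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The "batch" algorithm of Marbach and Tsitsiklis tunes a parameterized Markov chain using gradient estimates collected between visits to a state $i^*$. Campos-Náñez and Patek showed that the gradient of the average reward still tends to zero almost surely when long cycles are discarded and $i^*$ is reset along the way ($i^*$-adaptation). We give a short, self-contained proof of their theorem. One pathwise inequality replaces the analysis of the discarded cycles, and one global Lyapunov function replaces the region-by-region analysis inherited from Marbach and Tsitsiklis. The argument needs one assumption fewer than the original. It also covers all stepsizes with $\sum_m\gamma_m=\infty$ and $\sum_m\gamma_m^2<\infty$, an extension that Campos-Náñez and Patek conjectured.

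## 1 Introduction

Regenerative simulation offers a natural way to optimize the average reward of a Markov chain: observe one cycle, estimate the gradient, and take a small step [8]. The method stalls when the state that marks the cycles is rarely visited. The $i^*$-adaptation rule of Campos-Náñez and Patek [2, 3] responds by abandoning any cycle that exceeds a threshold length and making the current state the new marker. Their main theorem [3, Theorem 1] says that this does not destroy convergence. Our purpose is to prove that theorem by a much shorter route.

The setting is that of [3]. A chain on $S=\{1,\dots,N\}$ has transition matrix $P(\theta)=[p_{ij}(\theta)]$ and rewards $g_i(\theta)$, where $\theta\in\Re^K$. Write $\bar{\mathcal P}$ for the closure of $\{P(\theta):\theta\in\Re^K\}$. The following assumptions are in force throughout.

**Assumption 1** *Every matrix in $\bar{\mathcal P}$ is irreducible and aperiodic.*

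**Assumption 2** *Each $p_{ij}$ and each $g_i$ is twice differentiable, and is bounded on $\Re^K$ together with its first and second derivatives.*

**Assumption 3** *There are bounded functions $L_{ij}$ with $\nabla p_{ij}=p_{ij}L_{ij}$ on $\Re^K$.*

The quantity to be maximized is the average reward $\lambda(\theta)=\sum_i\pi_i(\theta)g_i(\theta)$, where $\pi(\theta)$ is the stationary distribution of $P(\theta)$.

Section 2 reviews earlier work and the batch update. Section 3 constructs the Lyapunov function, and Section 4 states the algorithm. Section 5 proves the theorem from two short propositions, and Section 6 discusses what has been gained. Appendix A contains complete proofs of the intermediate results.

## 2 Background

### 2.1 Literature Review

Likelihood ratio methods for optimizing regenerative systems go back at least to Glynn [6]. Marbach and Tsitsiklis [8] update $\theta$ after each cycle, together with a running estimate $\tilde\lambda$ of $\lambda(\theta)$. The two move on the same time scale, with an arbitrary ratio of stepsizes, and the hard part of their proof is to show that $\lambda(\theta)-\tilde\lambda\to0$. They use several Lyapunov functions, each valid in a limited region. A similar coupling occurs in single-time-scale actor–critic methods, which also carry a critic. There, [5] obtains convergence to a neighborhood of an optimum, and [4] restricts the ratio of stepsizes.

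The proof in [3], the only one known to us for $i^*$-adaptation, has two parts.

1. Lemmas 1–2 and a submartingale argument bound the bias from abandoned cycles, by conditioning on the waiting time between them. This uses the stepsizes $a/(b+m)$ and an extra hypothesis (Assumption 4 there) that $p_{ij}(\theta)$ is bounded away from $1$ for $i\ne j$.
2. Lemmas 3–10 carry over the regional analysis. For six of these lemmas the reader is referred to the proofs in [8].

We replace the first part by inequality (9) and the second by inequality (6). We know of no earlier use of either in this problem.

The remaining ingredients are known. Lemma 1 is from [8] and is reproved here, and the decomposition (7) is from [3]. Summing Taylor expansions of a Lyapunov function along the iterates is done in both papers. Our final step is a version of a standard argument for gradient methods with errors (see [1, 7]). Our Lyapunov function has the tangent-line form of Savage's scoring rules for a mean [10], and its closest relative in [3, 8] is the quadratic penalty discussed in Section 3.

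### 2.2 The "Batch" Update from [8]

Fix $r=(\theta,\tilde\lambda)\in\Re^{K+1}$ and $i^*\in S$. Run the chain $i_0,i_1,\dots$ under $P(\theta)$ from $i_0=i^*$, and let $T=\min\{n\ge1:i_n=i^*\}$. The batch algorithm moves $r$ in the direction

$$
H(r,i^*)=\begin{bmatrix}\displaystyle\sum_{n=0}^{T-1}\nabla g_{i_n}(\theta)+\sum_{n=1}^{T-1}L_{i_{n-1}i_n}(\theta)\sum_{k=n}^{T-1}\big(g_{i_k}(\theta)-\tilde\lambda\big)\\[3mm] \displaystyle\eta\sum_{n=0}^{T-1}\big(g_{i_n}(\theta)-\tilde\lambda\big)\end{bmatrix},\tag{1}
$$

where $\eta>0$ is a scale parameter. Since $g_i$, $\nabla g_i$ and $L_{ij}$ are bounded, there is a constant $C$ such that

$$
\|H(r,i^*)\|\le C\,(1+|\tilde\lambda|)\,T^2.\tag{2}
$$

Let $d(r)=\lambda(\theta)-\tilde\lambda$ be the error in the average reward estimate. The next lemma concerns only the chain with $\theta$ held fixed. Its proof is in Appendix A.3.

**Lemma 1**

*(a) The function $\lambda$ is twice differentiable, and is bounded together with its first and second derivatives.*

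*(b) Each moment of $T$ is bounded uniformly in $\theta$, $i^*$ and the initial state.*

*(c) There are a constant $L$ and vectors $G=G(\theta,i^*)$ with $\|G\|\le L$ such that*

$$
h(r,i^*):=E[H(r,i^*)]=\begin{bmatrix}E[T]\,\nabla\lambda(\theta)+d(r)\,G\\ \eta\,E[T]\,d(r)\end{bmatrix}.\tag{3}
$$

## 3 The Effect of an Inexact Average Reward Estimate

Because of the term $d\,G$ in (3), the mean update can decrease $\lambda$. However, the loss is at most of order $d^2$, and the second component of (3) can pay for it. Define

$$
\kappa=\frac{1+L^2}{2\eta},\qquad u(r)=\big(\|\nabla\lambda(\theta)\|^2+d(r)^2\big)^{1/2}.
$$

Since $E[T]\ge1$ and $|d\,G\cdot\nabla\lambda|\le\frac12\|\nabla\lambda\|^2+\frac12L^2d^2$, we have

$$
(\nabla\lambda,\ \kappa d)\cdot h=E[T]\big(\|\nabla\lambda\|^2+\kappa\eta\,d^2\big)+d\,G\cdot\nabla\lambda\ \ge\ \tfrac12u^2.\tag{4}
$$

The field $(\nabla\lambda,\kappa d)$ is generally not a gradient, but it has the integrating factor $e^{\kappa\tilde\lambda}$. Indeed, the function

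$$
\phi(r)=e^{\kappa\tilde\lambda}\Big(\lambda(\theta)-\tilde\lambda+\frac1\kappa\Big)\tag{5}
$$

satisfies $\nabla\phi=e^{\kappa\tilde\lambda}(\nabla\lambda,\ \kappa d)$. Therefore

$$
\nabla\phi(r)\cdot h(r,i^*)\ \ge\ \tfrac12\,e^{\kappa\tilde\lambda}\,u(r)^2\qquad\text{for all } r\in\Re^{K+1},\ i^*\in S.\tag{6}
$$

By Lemma 1(a), $u$ is Lipschitz on $\Re^{K+1}$, and $\phi$, $\nabla\phi$, $\nabla^2\phi$ are bounded on each of the convex strips $\mathcal D_c=\{r:|\tilde\lambda|\le c\}$.

For comparison, [3, 8] use a quadratic penalty of the form $\lambda-\frac\kappa2d^2$, whose gradient is $((1-\kappa d)\nabla\lambda,\ \kappa d)$. The factor $1-\kappa d$ can be negative, so separate arguments are needed to bring $d$ near zero and keep it there. Inequality (6) has no such restriction.

## 4 The $i^*$-Adaptation Procedure

We restate Algorithm 1 of [3] in the notation above.

**Algorithm 1** *Fix $\eta>0$, deterministic stepsizes $\gamma_m\ge0$, a point $r_0=(\theta_0,\tilde\lambda_0)$, a state $i_0^*$ and an integer $\tau_0\ge1$. For $m=0,1,\dots$, simulate the chain under $P(\theta_m)$ from $i_m^*$ for $\min\{T_m,\tau_m\}$ transitions, where $T_m$ is the time of first return to $i_m^*$.*

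- **(Normal Cycle)** *If $T_m\le\tau_m$, compute $H_m=H(r_m,i_m^*)$ from this cycle and set $r_{m+1}=r_m+\gamma_mH_m$. Keep $i_{m+1}^*=i_m^*$ and $\tau_{m+1}=\tau_m$.*
- **(Broken Cycle)** *If $T_m>\tau_m$, keep $r_{m+1}=r_m$. Let $i_{m+1}^*$ be the last state simulated, and set $\tau_{m+1}=\tau_m+1$.*

## 5 Main Result

**Theorem 1** *Let Assumptions 1–3 hold, and let $\sum_m\gamma_m=\infty$ and $\sum_m\gamma_m^2<\infty$. Then, with probability one, the iterates of Algorithm 1 satisfy*

$$\nabla\lambda(\theta_m)\to0,$$

*and $\lambda(\theta_m)$ and $\tilde\lambda_m$ converge to a common limit.*

Taking $\gamma_m=a/(b+m)$ with $a,b>0$ gives Theorem 1 of [3]. That theorem speaks of convergence to a critical point and specifies that this means $\nabla\lambda(\theta_m)\to0$. It cannot mean that $\theta_m$ itself tends to a critical point: with $K=1$, $N=2$, $p_{ij}=\frac12$ and $g_i(\theta)=\arctan\theta$, all the assumptions of [3] hold and $\lambda$ has no critical point.

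To set up the proof, complete each broken cycle by an auxiliary simulation under $P(\theta_m)$, which the algorithm never sees. Then $T_m$ and $H_m$ are defined for every $m$. Let $\mathcal F_m$ be generated by the completed cycles $0,\dots,m-1$. Given $\mathcal F_m$, cycle $m$ is an ordinary cycle of $P(\theta_m)$ from $i_m^*$, so $E[H_m\mid\mathcal F_m]=h_m:=h(r_m,i_m^*)$. The algorithm becomes

$$
r_{m+1}=r_m+\gamma_mh_m+\varepsilon_m+\varepsilon_m',\tag{7}
$$

where

$$
\varepsilon_m=\gamma_m(H_m-h_m),\qquad \varepsilon_m'=-\gamma_mH_m\mathbf 1_{\{T_m>\tau_m\}}.
$$

Iteration $m$ uses at most $\tau_0+m$ transitions, so each $r_m$ takes only finitely many values. By (2) and Lemma 1(b), $\varepsilon_m$ and $\nabla\phi(r_m)\cdot\varepsilon_m$ are therefore square integrable martingale differences.

The first proposition, proved in Appendix A.1, controls all the error terms.

**Proposition 1** *With probability one:*

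*(a) the sequence $\tilde\lambda_m$ is bounded;*

*(b) $\sum_m\|r_{m+1}-r_m\|^2<\infty$ and $\sum_m\|\varepsilon_m'\|<\infty$;*

*(c) the series $\sum_m\varepsilon_m$ and $\sum_m\nabla\phi(r_m)\cdot\varepsilon_m$ converge.*

The second, proved in Appendix A.2, comes from summing (6) along the iterates.

**Proposition 2** *With probability one, $\sum_m\gamma_mu(r_m)^2<\infty$ and $\phi(r_m)$ converges.*

**Proof of Theorem 1:** Fix a sample path on which the conclusions of both propositions hold. By Lemma 1 and Proposition 1(a), $B=\sup_m\|h_m\|$ is finite.

Let $\delta>0$. For each $n$, let $n'$ be the first index $m\ge n$ with $u(r_m)\le\delta$. It exists by Proposition 2, because $\sum_m\gamma_m=\infty$. Since $u(r_m)>\delta$ for $n\le m<n'$, Eqn. (7) gives

$$
\|r_{n'}-r_n\|\le\frac{B}{\delta^2}\sum_{m\ge n}\gamma_mu(r_m)^2+\Big\|\sum_{m=n}^{n'-1}(\varepsilon_m+\varepsilon_m')\Big\|.
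$$

As $n\to\infty$, the first term vanishes by Proposition 2, and the second by Proposition 1 and the Cauchy criterion. Since $u$ is Lipschitz and $u(r_{n'})\le\delta$, we get $\limsup_nu(r_n)\le\delta$. As $\delta$ was arbitrary, $\nabla\lambda(\theta_m)\to0$ and $d(r_m)\to0$.

Finally, for large $m$ we have $e^{\kappa\tilde\lambda_m}=\phi(r_m)/(d(r_m)+1/\kappa)$, which converges. The limit is positive because $\tilde\lambda_m$ is bounded. Hence $\tilde\lambda_m$ converges, and $\lambda(\theta_m)=\tilde\lambda_m+d(r_m)$ has the same limit. ∎

## 6 Discussion and Conclusions

The convergence of $i^*$-adaptation rests on two facts. Changing the marker is harmless because the same function $\phi$ satisfies (6) for every $i^*$. Discarding cycles is harmless because each value of the threshold is exceeded at most once, which makes the right side of (9) summable over the broken cycles.

We never estimate when the next broken cycle will occur. That estimate is where [3] needs its special stepsizes and its Assumption 4, so both restrictions disappear. Removing the first confirms the conjecture in [3, Section 6]. Removing the second admits chains with forced transitions, such as the transition $p_{N,N-1}\equiv1$ in the birth–death example of [3, Section 3].

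The proof applies unchanged to the threshold rule $\tau\leftarrow\lceil\beta\tau\rceil$ with $\beta>1$, since each $\tau_m$ still has a deterministic bound and $\tau_m^{-2}$ is still summable over the broken cycles. Inequality (6) does not involve the adaptation rule at all, so it is also available for the original batch algorithm of [8].

## A Proofs of the Intermediate Results

### A.1 Proof of Proposition 1

By Lemma 1(b), $\sup_mE[T_m^6]<\infty$. Hence $\sum_m\gamma_m^2T_m^6$ has finite expectation, and with probability one

$$
\sum_m\gamma_m^2T_m^6<\infty.\tag{8}
$$

Parts (a) and (b) hold on every sample path that satisfies (8).

(a) By (8), $\eta\gamma_mT_m\le1$ for all large $m$. For such $m$, either $\tilde\lambda_{m+1}=\tilde\lambda_m$, or

$$
\tilde\lambda_{m+1}=(1-\eta\gamma_mT_m)\,\tilde\lambda_m+\eta\gamma_mT_m\,\bar g_m
$$

is a convex combination of $\tilde\lambda_m$ and the mean reward $\bar g_m$ of the cycle. In both cases $|\tilde\lambda_{m+1}|\le\max\{|\tilde\lambda_m|,\ \sup_{i,\theta}|g_i(\theta)|\}$, so the sequence is bounded.

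(b) By (a) and (2), $\|H_m\|\le C'T_m^2$ for a finite $C'$ that depends on the path. Thus $\|r_{m+1}-r_m\|^2\le C'^2\gamma_m^2T_m^4$, which is summable by (8).

If cycle $m$ is broken, then $T_m>\tau_m$, so

$$
\gamma_mT_m^2\ \le\ \gamma_mT_m^3\cdot\frac1{\tau_m}\ \le\ \gamma_m^2T_m^6+\frac1{\tau_m^2}.\tag{9}
$$

The thresholds at successive broken cycles are $\tau_0,\tau_0+1,\dots$. Hence

$$
\sum_m\|\varepsilon_m'\|\le C'\Big(\sum_m\gamma_m^2T_m^6+\sum_{k\ge\tau_0}\frac1{k^2}\Big)<\infty.
$$

(c) We use the martingale convergence theorem in the following form [11, Section 12.13]. If $X_m$ is real, square integrable and $\mathcal F_{m+1}$-measurable, with $E[X_m\mid\mathcal F_m]=0$, then $\sum_mX_m$ converges almost surely on the event $\{\sum_mE[X_m^2\mid\mathcal F_m]<\infty\}$.

By (2),

$$
E\big[\|\varepsilon_m\|^2\mid\mathcal F_m\big]\le\gamma_m^2\,C^2(1+|\tilde\lambda_m|)^2\,E[T_m^4\mid\mathcal F_m],
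$$

which is almost surely summable by (a) and Lemma 1(b). Also, $\nabla\phi(r_m)$ is $\mathcal F_m$-measurable and, by (a), almost surely bounded in $m$. The theorem therefore applies to each coordinate of $\varepsilon_m$ and to $\nabla\phi(r_m)\cdot\varepsilon_m$. ∎

### A.2 Proof of Proposition 2

Fix a path on which the conclusions of Proposition 1 hold. All the $r_m$ lie in one strip $\mathcal D_c$, where $\phi$ and its first two derivatives are bounded. By Taylor's theorem and (7),

$$
\phi(r_{m+1})-\phi(r_m)=\gamma_m\nabla\phi(r_m)\cdot h_m+\Big[\nabla\phi(r_m)\cdot(\varepsilon_m+\varepsilon_m')+O\big(\|r_{m+1}-r_m\|^2\big)\Big].
$$

The bracketed terms form a convergent series by Proposition 1. The left side telescopes, so its partial sums are bounded. Hence $\sum_m\gamma_m\nabla\phi(r_m)\cdot h_m$ has bounded partial sums.

By (6), the terms of this last series are at least $\frac12e^{-\kappa c}\gamma_mu(r_m)^2\ge0$. So it converges, and $\sum_m\gamma_mu(r_m)^2<\infty$. Both series on the right of the display now converge, so $\phi(r_m)$ converges. ∎

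### A.3 Proof of Lemma 1

We treat $\pi$ as a row vector and write $\mathbf 1$ for the column of ones.

(a) For $P\in\bar{\mathcal P}$, let $A=I-P+\mathbf 1\mathbf 1^\top$, so that $\pi A=\mathbf 1^\top$. If $Ax=0$, then $\mathbf 1^\top x=\pi Ax=0$, and hence $Px=x$. By irreducibility $x$ is constant, so $x=0$.

Thus $\pi=\mathbf 1^\top A^{-1}$ is a rational function of the entries of $P$ whose denominator $\det A$ does not vanish on the compact set $\bar{\mathcal P}$. Its first and second derivatives are bounded there. The claim follows from the chain rule and Assumption 2.

(b) For any initial state and any $i^*$, the probability that $T\le N$ is a continuous function of $P$, and it is positive on $\bar{\mathcal P}$ by irreducibility. By compactness these probabilities have a common lower bound $\alpha>0$. The Markov property then gives $\Pr(T>kN)\le(1-\alpha)^k$ for all $k$, which bounds every moment.

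(c) We suppress $\theta$ and use the cycle formula for a finite irreducible chain started at $i^*$ [9, Section 1.7]: for every function $f$ on $S$,

$$
E\Big[\sum_{n=0}^{T-1}f_{i_n}\Big]=E[T]\sum_i\pi_if_i.\tag{10}
$$

Taking $f_i=g_i-\tilde\lambda$ gives the second component of (3).

For the first component, define

$$
v_i=E\Big[\sum_{k=0}^{T-1}(g_{i_k}-\lambda)\ \Big|\ i_0=i\Big],\qquad w_i=\sum_jv_j\nabla p_{ij}=\sum_jp_{ij}L_{ij}v_j.
$$

By (10), $v_{i^*}=0$. Conditioning on the first transition then gives $(I-P)v=g-\lambda\mathbf 1$.

Let $\partial$ be any partial derivative in $\theta$. Differentiating $\pi\mathbf 1=1$ and $\pi P=\pi$ gives $(\partial\pi)\mathbf 1=0$ and $(\partial\pi)(I-P)=\pi\,\partial P$. Hence $(\partial\pi)g=(\partial\pi)(I-P)v=\pi(\partial P)v$, and so

$$
\nabla\lambda=\sum_i\pi_i(\nabla g_i+w_i).\tag{11}
$$

For each $n\ge1$,

$$
E\Big[\mathbf 1_{\{n<T\}}L_{i_{n-1}i_n}\sum_{k=n}^{T-1}(g_{i_k}-\lambda)\Big]=E\big[\mathbf 1_{\{n\le T\}}L_{i_{n-1}i_n}v_{i_n}\big]=E\big[\mathbf 1_{\{n\le T\}}w_{i_{n-1}}\big].
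$$

The first equality uses the Markov property at time $n$ and $v_{i_T}=0$. The second uses the Markov property at time $n-1$. We may sum over $n$ because $E[T^2]<\infty$. Thus, when $\tilde\lambda=\lambda$, the first component of (1) has mean

$$
E\Big[\sum_{n=0}^{T-1}(\nabla g_{i_n}+w_{i_n})\Big]=E[T]\,\nabla\lambda,
$$

by (10) and (11). Replacing $\lambda$ by a general $\tilde\lambda$ adds $(\lambda-\tilde\lambda)G$ to this mean, where

$$
G=E\Big[\sum_{n=1}^{T-1}(T-n)L_{i_{n-1}i_n}\Big].
$$

By (b) and Assumption 3, $G$ is bounded uniformly in $\theta$ and $i^*$. ∎
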